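# The Sample Complexity of Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover the conditional independence graph of $p$ jointly Gaussian Hilbertian random elements, under the equivalence and regularity assumptions of the functional graphical lasso. For bounded degree, regularity $\beta\in(0,1]$ and edge strength $\theta$, the answer is
$$\frac{\log p}{\theta^{2}}+\frac{(\log p)^{1/2}}{\theta^{2+1/(2\beta)}}+\frac{(\log p)^{1/3}}{\theta^{(4\beta+2)/(3\beta)}}+\frac1{\theta^{(2\beta+1)/(\beta(6\beta+1))}}.$$
This is sharp up to constants for $\beta\ge1/12$, and up to a power of $\log(1/\theta)$ for smaller $\beta$. No incoherence condition is needed. When the marginal laws are known, the first two terms are the exact answer. Hence ignorance of the product reference measure is free precisely when $\beta\ge1/4$. For $\beta\ge1/6$, a convex method attains the optimum, with a row-sum bound in place of the degree bound.

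## 1. Introduction

Let $X=(X_1,\dots,X_p)$ be a centred Gaussian element of a product of Hilbert spaces. Let $G$ be the graph in which $i$ and $j$ are non-adjacent exactly when $X_i$ and $X_j$ are independent given the other components. If the $X_j$ are scalars and the model is sparse and well conditioned, finding $G$ takes of order $\theta^{-2}\log p$ observations, where $\theta$ is the strength of the weakest edge. We ask what replaces this formula when the $X_j$ are functions.

Waghmare, Masak and Panaretos (2023), henceforth WMP, gave a framework in which the question can be posed without truncation. They describe the law of $X$ relative to the product of its marginals, through a correlation operator $R$, and read the graph from $H=R^{-1}-I$. Their functional graphical lasso is analysed under an eigenvalue gap, an incoherence condition and a regularity condition of order $\beta$. For maximum degree $d$, with their other parameters fixed, their sufficient sample size is
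$$(\theta^{-2-2/\beta}+d^{2+2/\beta})\log p.\tag{1.1}$$

This leaves open how much of the loss relative to the scalar case is unavoidable. It also raises a question specific to their framework: the reference measure is unknown, so what does it cost to learn it? We answer both questions.

### 1.1 Related Work

Sufficient conditions for functional graph recovery appear in Qiao, Guo and James (2019), Li and Solea (2018), Zhao et al. (2021), Zapata, Oh and Petersen (2022), and Waghmare and Panaretos (2023). The preprint arXiv:2612.31809 reports matching bounds over smoothness and sparsity classes of functional exponential families. We know of no lower bound for graph recovery in the class of WMP, where regularity is measured against unknown covariance operators.

The first two terms of our formula have the shape familiar from multichannel signal detection (Ingster and Lepski, 2003). Related testing rates are in Hilgert, Mas and Verzelen (2013) and Ramdas et al. (2016). Lundborg, Shah and Peters (2022) show that Gaussian conditional independence is untestable in infinite dimensions without further assumptions. The last two terms, and the transitions that they cause, appear to be new.

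Several of our tools have precedents.

- Searching over conditioning sets and their enlargements follows Bresler, Mossel and Sly (2013) and Misra, Vuffray and Lokhov (2020).
- Spectrally regularized quadratic statistics are used by Hagrass, Sriperumbudur and Li (2024).
- Our convex method combines the constraint of Cai, Liu and Luo (2011) with the pairwise regressions of Ren et al. (2015).
- Hiding moment-matched perturbations in an unknown covariance is an idea of Verzelen and Gassiat (2018).
- Priors that cancel the determinant in a Gaussian likelihood go back to Kiefer and Schwartz (1965).

### 1.2 Contributions

We find the minimax sample size over the whole range of regularity considered by WMP, without incoherence. It improves (1.1) polynomially for every $\beta$. At $\beta=1$, for example, $\theta^{-4}\log p$ becomes $\theta^{-2}\log p+\theta^{-5/2}\sqrt{\log p}$.

The answer has three phases. For $\beta\ge1/4$, the marginals might as well be known. Below $1/4$, an edge can hide in a direction whose variance is too small to estimate. Below $1/12$, such an edge can also be imitated by an indirect path through a third vertex.

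Our results concern independent, fully observed Gaussian samples, which is narrower than the plug-in setting of WMP. The estimators use $\beta$ and the constants of the class, but not $\theta$. A logarithmic gap remains for $\beta<1/12$.

### 1.3 Structure of the Article

Sections 2 to 4 give the notation, the problem and the assumptions. Section 5 describes the estimators, Section 6 states the results, and Section 7 comments on computation. The proofs are in Section 8.

## 2. Background and Notation

### 2.1 Correlation and Precision Operators

The spaces $\mathcal H_j$ are real, separable and infinite-dimensional. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Scalars added to operators denote multiples of $I$. For self-adjoint $A,B$, the map $A\otimes B$ acts on Hilbert–Schmidt operators by $M\mapsto AMB$.

Let $C_j$ be the covariance of $X_j$ and let $D=\operatorname{diag}(C_1,\dots,C_p)$. The correlation operator matrix $R$ has $R_{jj}=I$ and $\operatorname{Cov}(X_i,X_j)=C_i^{1/2}R_{ij}C_j^{1/2}$, with $R_{ij}$ supported on the closed ranges of $C_i$ and $C_j$. We write $X=D^{1/2}Z$, where $Z$ is a cylindrical Gaussian element with covariance $R$.

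Put $H=R^{-1}-I$. Under the assumptions below, distinct vertices $i,j$ are adjacent if and only if $H_{ij}\ne0$ (WMP, Theorem 2).

### 2.2 Three Standard Facts

The Löwner–Heinz inequality says that $0\le A\le B$ implies $A^s\le B^s$ for $0\le s\le1$.

A centred Gaussian element $Y$ with covariance $\Lambda$ satisfies $(\mathbb E\|Y\|^q)^{1/q}\lesssim\sqrt{\operatorname{tr}\Lambda}+\sqrt{q\|\Lambda\|}$ for $q\ge2$.

Finally, suppose $\|\Lambda\|\le1$, and let $\hat\Lambda$ be the empirical covariance of $n$ independent copies of $Y$. By Koltchinskii and Lounici (2017), for $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\hat\Lambda-\Lambda\|\lesssim\sqrt{\frac{\operatorname{tr}\Lambda+x}{n}}+\frac{\operatorname{tr}\Lambda+x}{n}.\tag{2.1}$$

The constants in these two bounds are absolute. Elsewhere, $\lesssim$ and $\asymp$ hide constants depending only on the parameters $\beta,L,d$ below.

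## 3. Problem Statement

We observe $n$ independent copies of $X$. Let $n^*(p,\theta)$ be the least $n$ for which some estimator has $\mathbb P(\hat G\ne G)\le1/4$ under every law satisfying Assumptions 1–3. Define $n^\circ(p,\theta)$ in the same way for estimators that are also given $C_1,\dots,C_p$.

Write $\ell=\log p$ and
$$N_1=\frac{\ell}{\theta^2},\qquad N_2=\frac{\ell^{1/2}}{\theta^{2+1/(2\beta)}},\qquad N_3=\frac{\ell^{1/3}}{\theta^{(4\beta+2)/(3\beta)}},\qquad N_4=\frac1{\theta^{(2\beta+1)/(\beta(6\beta+1))}}.$$

## 4. Assumptions

Fix $\beta\in(0,1]$, $L\ge2$ and $d\ge2$. Let $p\ge3$ and $0<\theta\le1$.

**Assumption 1 (Equivalence).** $X$ is centred Gaussian, $\operatorname{tr}C_j\le1$ for all $j$, and $R\ge L^{-1}I$.

**Assumption 2 (Regularity).** For $i\ne j$, $R_{ij}=C_i^\beta\Phi_{ij}C_j^\beta$ with $\|\Phi_{ij}\|_2\le L$.

**Assumption 3 (Sparsity and strength).** $G$ has maximum degree at most $d$, and $\|H_{ij}\|_2\ge\theta$ on its edges.

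The first two are quantitative forms of Assumptions 1 and 3 of WMP. Together they make the law of $X$ equivalent to the product of its marginals. The trace bound fixes the scale. Nothing else is assumed about eigenvalues or eigenfunctions.

For the convex method we use a condition that allows the degree to grow.

**Assumption 3\* (Row sums and strength).** $H=D^\beta\Psi D^\beta$ with $\max_i\sum_j\|\Psi_{ij}\|_2\le L$, and $\|H_{ij}\|_2\ge\theta$ on the edges of $G$.

Assumptions 1–3 imply Assumption 3\* with a larger constant; see the proof of Lemma 3.

## 5. Methodology and Philosophy

Split the sample into four batches of size $n_0=\lfloor n/4\rfloor$. With a large constant $\kappa_1$, set
$$\lambda=\frac{\kappa_1}{n_0},\qquad \tau_0=\Big(\frac{\sqrt\ell}{n}\Big)^{2/(4\beta+1)},\qquad \tau=\max(\lambda,\tau_0),\qquad \nu=\frac{\sqrt{\ell/\tau}+\ell}{n}.$$
Also put $\bar\beta=\min(\beta,1/2)$ and $J=\lceil3/\beta\rceil$.

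### 5.1 Testing Partial Covariances

**Step 1. Pilot estimation.** Compute the empirical covariances $\hat C_j$ from batch 1. For $u\in[\lambda,1]$, the *scores of $X_j$ at level $u$* are its coordinates along the eigenvectors of $\hat C_j$ with eigenvalue above $4u$.

**Step 2. Regression.** Take $i<j$, a set $S$ of at most $2d$ other vertices, and a pair of levels
$$(u,v)\in\{(1,1)\}\cup\{(\lambda^a,\lambda^{1-a}):a=0,1/J,\dots,1\}.$$
The regressors are the scores of $X_i$ at level $u$, of $X_j$ at level $v$, and of each $X_k$, $k\in S$, at level $\lambda$. Let $f$ be their number. If $f>n_0/2$, stop and return the empty graph.

In each of batches 2 and 3, regress $X_i$ and $X_j$ on all these scores by least squares. Divide the residual cross-product operators by $n_0-f$ to get $\hat\gamma$ and $\hat\gamma'$.

**Step 3. Testing.** Compute
$$\hat w=\big\langle\hat\gamma,(\hat C_i\otimes\hat C_j+\tau)^{-1}\hat\gamma'\big\rangle_2.$$
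The test for $(i,j,S)$ *rejects* if, for some pair of levels,
$$\hat w>\kappa_2\big(\nu+\lambda^{4\bar\beta}(uv)^{2\bar\beta}\big).\tag{5.1}$$

**Step 4. Selection.** Join $i$ and $j$ in $\hat G$ if every $S$ of size at most $d$ has a superset of size at most $2d$ for which the test rejects.

If the marginals are known, take $\hat C_j=C_j$ and $\tau=\tau_0$, and use only the levels $(1,1)$.

### 5.2 A Convex Alternative

Let $s=\lambda^{1/(2\beta+1)}$ and $V_k=(\hat C_k+s)^{\beta-1/2}X_k$. For an ordered pair $(i,j)$, put $\hat A=\hat C_j+\sqrt\tau$ and consider residuals
$$Y=X_j-(\hat C_j+\lambda)^{1/2}\sum_{k\ne i,j}M_kV_k,\qquad \sum_k\|M_k\|_2\le\kappa_4.$$
Choose the $M_k$ to minimize
$$\max_{l\ne i,j}\big\|\widehat{\operatorname{Cov}}(V_l,\hat A^{-1/2}Y)\big\|\tag{5.2}$$
on batch 4. Let $\hat\gamma,\hat\gamma'$ be the empirical cross-covariances of $X_i$ and $Y$ on batches 2 and 3, and set
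$$\hat w_{ij}=\big\langle\hat\gamma,(\hat C_i\otimes\hat A+\tau)^{-1}\hat\gamma'\big\rangle_2.$$
The graph $\tilde G$ joins $i$ and $j$ when $\max(\hat w_{ij},\hat w_{ji})>\kappa_2\nu$.

### 5.3 Where the Four Terms Come From

This subsection is only a guide to the proofs. An edge of strength $\theta$ has most of its mass on pairs of eigenfunctions whose eigenvalues have product at least $t\asymp\theta^{1/\beta}$. There are at most $1/t$ such pairs, and a ridge on the tensor product selects them. Testing that many coefficients gives $N_1+N_2$.

The pilot is reliable only down to $\lambda\asymp1/n$. If $t<\lambda$, the signal is attenuated to $\theta^2t/\lambda$. Comparing it with the noise $\sqrt{\ell/n}$ gives $N_3$.

Unresolved components of other vertices create a spurious correlation of size $\lambda^{2\beta}$. Regressing out the leading scores of the two endpoints themselves reduces this to $\lambda^{3\beta}$. Requiring $\theta^2t/\lambda\gtrsim\lambda^{6\beta}$ gives $N_4$.

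## 6. Theoretical Guarantees

### 6.1 Finite Sample Theory

**Theorem 1 (Recovery).** There are constants $\kappa_1,\kappa_2,\kappa_3$, depending only on $\beta,L,d$, such that under Assumptions 1–3,
$$n\ge\kappa_3(N_1+N_2+N_3+N_4)\quad\Longrightarrow\quad\mathbb P(\hat G=G)\ge1-p^{-2}.$$
With known marginals, $n\ge\kappa_3(N_1+N_2)$ suffices.

### 6.2 Optimality

**Theorem 2 (Lower bounds).** There are $p_0,\theta_0,c_*$, depending only on $\beta$, such that for $p\ge p_0$ and $\theta\le\theta_0$,
$$n^\circ\gtrsim N_1+N_2,\qquad n^*\gtrsim N_1+N_2+N_3+\frac{N_4}{\log^{c_*}(1/\theta)}.$$

**Corollary (Three phases).** For such $p$ and $\theta$, we have $n^\circ\asymp N_1+N_2$ for every $\beta$, while $n^*$ has the following order.

| Regularity | Order of $n^*$ | Weakest recoverable edge at fixed $p$ |
|---|---|---|
| $1/4\le\beta\le1$ | $N_1+N_2$ | $n^{-2\beta/(4\beta+1)}$ |
| $1/12\le\beta<1/4$ | $N_1+N_2+N_3$ | $n^{-3\beta/(4\beta+2)}$ |
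| $0<\beta<1/12$ | $N_1+N_2+N_3+N_4$ | $n^{-\beta(6\beta+1)/(2\beta+1)}$ |

The last row holds up to a power of $\log(1/\theta)$. In particular, $n^*/n^\circ$ is bounded if and only if $\beta\ge1/4$.

*Proof.* We have $N_3\le N_2$ for $\beta\ge1/4$, and $N_4\le N_3$ for $\beta\ge1/12$. For $\beta<1/4$ and fixed $p$, the ratio $N_3/N_2$ grows like $\theta^{-(1-4\beta)/(6\beta)}$. ∎

The scalar order $\theta^{-2}\log p$ is therefore attained for every $\beta$ once $\log p\ge\theta^{-1/\beta}$.

### 6.3 Unbounded Degree

**Theorem 3 (Convex recovery).** Let $\beta\ge1/6$. There are constants $\kappa_1,\dots,\kappa_4$, depending only on $\beta$ and $L$, such that under Assumptions 1, 2 and 3\*,
$$n\ge\kappa_3(N_1+N_2+N_3)\quad\Longrightarrow\quad\mathbb P(\tilde G=G)\ge1-p^{-2}.$$

## 7. Implementation

Both estimators depend only on inner products between observed curves at the same vertex. The span of those curves is invariant under $\hat C_j$, so all operators reduce to matrices of order at most $n$.

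The estimator $\hat G$ uses $O(p^{2d+2})$ regressions. The estimator $\tilde G$ uses $p(p-1)$ semidefinite programs of size polynomial in $n$ and $p$, whatever the degree. Indeed, compressing the $M_k$ to the spans of batches 1 and 4 increases neither (5.2) nor the constrained norm, so we take the minimizer there.

## 8. Appendix

### 8.1 The Pilot Estimates

Fix a vertex and omit its index. Let $\hat P=1(\hat C>4u)$, let $\Pi$ be the orthogonal projection onto $C^{1/2}\operatorname{ran}\hat P$, and let $Q=I-\Pi$. The scores at level $u$ span the same Gaussian variables as $\Pi Z$.

**Lemma 1.** If $\kappa_1$ is large and $\lambda\le1$, then with probability at least $1-2pe^{-cn}$ every vertex satisfies
$$\operatorname{tr}\hat C\le2,\qquad \tfrac12(C+\lambda)\le\hat C+\lambda\le2(C+\lambda).\tag{8.1}$$
On this event, for $u\in[\lambda,1]$, $x>0$ and $\tau\ge\lambda$,
$$\|QC^\beta\|\lesssim u^{\bar\beta},\qquad \|1(C\le x)\Pi\|\le\sqrt{x/u},\qquad \hat C_i\otimes\hat C_j+\tau\asymp C_i\otimes C_j+\tau.\tag{8.2}$$
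Moreover, $\Pi=0$ at level 1, and $f\le n_0/2$ in Step 2.

*Proof.* The covariance of $(C+\lambda)^{-1/2}X_j$ has norm at most 1 and trace at most $n_0/\kappa_1$. Apply (2.1) with $x$ a small multiple of $n_0$ to get the operator inequalities. The variable $(\operatorname{tr}\hat C)^{1/2}$ has mean at most 1 and is an $n_0^{-1/2}$-Lipschitz function of standard Gaussians. This gives the trace bound.

Since $QC^{1/2}\hat P=0$,
$$\|QC^{1/2}\|^2\le\|(I-\hat P)C(I-\hat P)\|\le10u.$$
For a unit vector $g\in\operatorname{ran}Q$, Jensen's inequality gives $\|C^\beta g\|^2\le\langle g,Cg\rangle^{2\bar\beta}$. This proves the first part of (8.2).

For $h\in\operatorname{ran}\hat P$, (8.1) gives $\|C^{1/2}h\|^2\ge u\|h\|^2$, whereas $\|1(C\le x)C^{1/2}h\|^2\le x\|h\|^2$. This proves the second part.

The third follows from (8.1), the inequality $(C_i+\lambda)\otimes(C_j+\lambda)\le C_i\otimes C_j+3\lambda$, and its analogue for the $\hat C$'s.

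Finally, a vertex has at most $1/(2u)$ scores at level $u$. So $\kappa_1\ge2d+2$ ensures $f\le n_0/2$. ∎

In the proofs of the upper bounds, we condition on a pilot satisfying (8.1).

### 8.2 Fluctuations of the Statistic

**Lemma 2.** Let $(Y_1,Y_2)$ be centred Gaussian, with cross-covariance $\gamma$ and covariances $B_1,B_2$ of trace $\lesssim1$. Let $0\le\mathcal W\lesssim(B_1\otimes B_2+\tau)^{-1}$. Let $\hat\gamma,\hat\gamma'$ be independent averages of $n'\asymp n$ independent copies of $Y_1\otimes Y_2$. Put $w=\langle\gamma,\mathcal W\gamma\rangle_2$ and $\hat w=\langle\hat\gamma,\mathcal W\hat\gamma'\rangle_2$. For $2\le q\le n$,
$$\|\hat w-w\|_{L^q}\lesssim\sqrt{wq/n}+\sqrt{q(\tau^{-1}+q)}\big/n.$$

*Proof.* Let $\zeta=\mathcal W^{1/2}(\hat\gamma-\gamma)$, and define $\zeta'$ likewise. Then
$$\hat w-w=\langle\mathcal W^{1/2}\gamma,\zeta+\zeta'\rangle_2+\langle\zeta,\zeta'\rangle_2.$$
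By independence, it suffices to show that, for fixed $h$,
$$\|\langle h,\zeta\rangle_2\|_{L^q}\lesssim\|h\|_2\sqrt{q/n},\qquad \big\|\|\zeta\|_2\big\|_{L^q}\lesssim\sqrt{(\tau^{-1}+q)/n}.\tag{8.3}$$

Take an independent copy $Y'$ and put $Y^\pm=(Y\pm Y')/\sqrt2$. These are independent copies of $Y$, and
$$Y_1\otimes Y_2-Y_1'\otimes Y_2'=Y_1^+\otimes Y_2^-+Y_1^-\otimes Y_2^+.$$
By Jensen's inequality, we may therefore assume in (8.3) that $Y_1$ and $Y_2$ are independent, at the cost of a factor 2.

Let $b_k,b_l'$ be the decreasing eigenvalues of $B_1,B_2$, and put $\omega_{kl}=b_kb_l'/(b_kb_l'+\tau)$. Then $\omega_{kl}\le\omega_{k1}\le1$ and $\sum\omega_{kl}\lesssim1/\tau$. The element $\zeta$ is the image, under an operator of norm $\lesssim1$, of the array
$$\xi_{kl}=\sqrt{\omega_{kl}}\,\langle z_k,z_l'\rangle/n',$$
where the $z_k,z_l'$ are independent standard Gaussian vectors in $\mathbb R^{n'}$.

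Given the $z_k$, this array is Gaussian. The conditional variance of $\langle h,\xi\rangle$ is
$$n'^{-2}\sum_l\Big\|\sum_kh_{kl}\sqrt{\omega_{kl}}\,z_k\Big\|^2.$$
Its $L^{q/2}$ norm is $\lesssim\|h\|_2^2/n$, because a $\chi^2_{n'}$ variable has $L^{q/2}$ norm $\lesssim n$. This gives the first bound.

The conditional covariance of $\xi$ has trace $n'^{-2}\sum\omega_{kl}\|z_k\|^2$ and norm at most $n'^{-2}\|\sum_k\omega_{k1}z_kz_k^\top\|$. Their $L^{q/2}$ norms are $\lesssim1/(n\tau)$ and, by (2.1), $\lesssim(n+\tau^{-1})/n^2$. The Gaussian moment bound and $q\le n$ give the second bound. ∎

Take $q$ to be a large multiple of $\ell$. Markov's inequality then shows that
$$|\hat w-w|\le w/2+O(\nu)\tag{8.4}$$
holds simultaneously for $O(p^{2d+2})$ such statistics, with probability at least $1-p^{-3}$.

### 8.3 The Population Statistic

Let $\mu_k,\mu_l'$ be the eigenvalues of $C_i,C_j$. For an operator $M$ with entries $M_{kl}$ in the corresponding eigenbases, put
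$$w_\tau(M)=\sum_{k,l}\frac{\mu_k\mu_l'}{\mu_k\mu_l'+\tau}M_{kl}^2.$$
Let $M^{<s}$ retain the entries with $\mu_k\mu_l'<s$.

**Lemma 3.** The statistics of Step 3 satisfy the hypotheses of Lemma 2. Suppose that $T=\{i,j\}\cup S$ contains all neighbours of $i$. Then $\|H_{ij}^{<s}\|_2\lesssim s^\beta$ for all $s>0$, and $w\asymp w_\tau(\Gamma)$, where
$$\Gamma=-A_1(Q_iH_{ij}Q_j+E)A_2\tag{8.5}$$
and $\|E\|_2\lesssim\lambda^{2\bar\beta}(uv)^{\bar\beta}$. Here $A_1,A_2$ are self-adjoint on the ranges of $Q_i,Q_j$, with spectra between two positive constants.

*Proof.* The scores have a nonsingular covariance, by Lemma 1 and Assumption 1. Given their observed values, least squares projects independent Gaussian errors onto a subspace of dimension $n_0-f$. Hence $\hat\gamma$ is distributed as an average of $n_0-f$ copies of $Y_1\otimes Y_2$, where $(Y_1,Y_2)$ has the conditional covariance of $(X_i,X_j)$ given the scores. Conditional covariances are at most marginal ones, so (8.2) gives the hypothesis on $\mathcal W$.

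Let $R_T$ be the principal submatrix of $R$ on $T$, and let $K=R_T^{-1}$. The spectrum of $K$ lies in $[1/|T|,L]$. With $R_0=R_T-I$, we have $K-I=-R_0+R_0KR_0$. Thus
$$K-I=D_T^\beta\Psi_TD_T^\beta,\qquad\|\Psi_T\|_2\lesssim1.\tag{8.6}$$
Row $i$ of $R^{-1}$ is supported on $T$, so it equals row $i$ of $K$. In particular $K_{ij}=H_{ij}$, and (8.6) bounds $H_{ij}^{<s}$. It also gives the row-sum bound mentioned after Assumption 3\*.

Let $Q=\bigoplus_{k\in T}Q_k$. The conditional covariance of $Z_T$ given the scores is the inverse of $QKQ$ on $\operatorname{ran}Q$, extended by zero. Its block on $\{i,j\}$ is the inverse of a Schur complement $\tilde K$, whose spectrum also lies in $[1/|T|,L]$. We have $\tilde K_{ij}=Q_iH_{ij}Q_j+E$, where
$$E=-Q_iK_{iS}Q_S\,(Q_SK_{SS}Q_S)^{-1}\,Q_SK_{Sj}Q_j.$$
The bound on $E$ follows from (8.2) and (8.6).

The operator $\Gamma=(\tilde K^{-1})_{ij}$ equals $-\tilde K_{ii}^{-1}\tilde K_{ij}(\tilde K^{-1})_{jj}$, which is (8.5). Finally, $\gamma=C_i^{1/2}\Gamma C_j^{1/2}$, so $w\asymp w_\tau(\Gamma)$ by (8.2). ∎

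**Lemma 4.** Let $\Gamma$ have the form (8.5), and suppose $g=\|Q_iH_{ij}Q_j\|_2>0$. There is a constant $c_0\in(0,1)$ such that
$$\|E\|_2+\|H_{ij}^{<s}\|_2\le c_0g\quad\Longrightarrow\quad w_\tau(\Gamma)\gtrsim\frac{g^4}{\|H_{ij}\|_2^2}\min(1,s/\tau).$$

*Proof.* We have $\Gamma=Q_i\Gamma Q_j$ and $\langle A_1MA_2,M\rangle_2\gtrsim\|M\|_2^2$ for $M=Q_iMQ_j$. For small $c_0$, it follows that $\|\Gamma\|_2\lesssim g$ and $|\langle\Gamma,H_{ij}\rangle_2|\gtrsim g^2$. Splitting the entries at $\mu_k\mu_l'=s$ gives
$$|\langle\Gamma,H_{ij}\rangle_2|\le\sqrt{(1+\tau/s)\,w_\tau(\Gamma)}\,\|H_{ij}\|_2+\|\Gamma\|_2\|H_{ij}^{<s}\|_2.$$
The last term is absorbed into the left side when $c_0$ is small. ∎

### 8.4 Proof of Theorem 1

Work on the events (8.1) and (8.4), which together have probability at least $1-p^{-2}$.

Suppose first that $i,j$ are non-adjacent and $S$ contains the neighbours of $i$. Lemma 3 gives $w\lesssim\lambda^{4\bar\beta}(uv)^{2\bar\beta}$ at every pair of levels. Fix $\kappa_2$ so that no such test rejects. Taking $S$ in Step 4 to be the neighbourhood of $i$ shows that the pair is not selected.

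Now let $i,j$ be adjacent. Every $S$ in Step 4 can be enlarged to contain the neighbours of $i$ other than $j$. We show that the test then rejects.

Write $x\ll y$ if $x/y$ can be made arbitrarily small by increasing $\kappa_3$. Since $\sqrt{\ell/\tau_0}/n=\tau_0^{2\beta}$, the terms $N_1,N_2$ give
$$\tau_0\ll\theta^{1/\beta},\qquad \nu+\lambda^{4\bar\beta}\ll\theta^2.\tag{8.7}$$
The terms $N_3,N_4$ give
$$\sqrt{\ell/n}+\lambda^{6\beta}\ll\theta^{2+1/\beta}/\lambda.\tag{8.8}$$
In particular, $\|E\|_2\ll\theta$ at all levels. Put $\phi=c_0/(4\sqrt{J+1})$. Let $t$ be a small constant multiple of $\theta^{1/\beta}$, chosen so that $\|H_{ij}^{<t}\|_2\le c_0\phi\theta/2$.

At levels $(1,1)$ we have $Q_i=Q_j=I$, so Lemma 4 gives
$$w\gtrsim\theta^2\min(1,t/\tau).\tag{8.9}$$
If $\tau\le t$, then (8.7) shows that the test rejects. This also proves the statement for known marginals, where $\tau=\tau_0$: the restriction $\tau\ge\lambda$ was used only to compare estimated and true weights.

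Suppose now that $\tau>t$. Then $\tau=\lambda$ and $\nu\lesssim\sqrt{\ell/n}$. Since $\lambda\ll\theta^2$, we must have $\beta<1/2$. By (8.8),
$$\theta^2t/\lambda\gg\nu+\lambda^{6\beta}.\tag{8.10}$$
Also, (8.8) gives $\lambda^{3/2}\ll\theta^{1/\beta}$, hence $\lambda^{3\beta}\ll\theta^2$. Put $s=\lambda^{1+\beta}$.

*Case 1: $\|H_{ij}^{<s}\|_2\le c_0\|H_{ij}\|_2/2$.* At levels $(1,1)$, Lemma 4 gives $w\gtrsim\theta^2\lambda^\beta\gg\lambda^{4\beta}$. By (8.9) and (8.10), also $w\gg\nu$. The test rejects.

*Case 2: $\|H_{ij}^{<s}\|_2>c_0\|H_{ij}\|_2/2$.* For each grid point $a$, define
$$P_a=1(C_i\le\lambda^{a+1/J}),\qquad P_a'=1(C_j\le\lambda^{1-a+1/J}),$$
except that $P_0=I$ and $P_1'=I$.

These $J+1$ rectangles cover the region $\mu\mu'<s$. To see this, write $\mu=\lambda^x$ and $\mu'=\lambda^y$, so that $x+y>1+3/J$. Take the largest grid point $a$ with $a=0$ or $a+1/J\le x$. If $a<1$, then $x<a+2/J$, and so $y>1-a+1/J$.

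Consequently, $\|P_aH_{ij}P_a'\|_2\ge2\phi\|H_{ij}\|_2$ for some $a$. At levels $(\lambda^a,\lambda^{1-a})$, Lemma 1 bounds both $\|P_a\Pi_i\|$ and $\|P_a'\Pi_j\|$ by $\lambda^{1/(2J)}\ll1$. Therefore
$$g\ge\big(2\phi-2\lambda^{1/(2J)}\big)\|H_{ij}\|_2\ge\phi\|H_{ij}\|_2.$$
Lemma 4, with cutoff $t$, gives $w\gtrsim\theta^2t/\lambda$. The threshold at these levels is $\kappa_2(\nu+\lambda^{6\beta})$, so the test rejects by (8.10). ∎

### 8.5 Proof of Theorem 2: The First Three Terms

Assume $\theta\le1/2$. Group the vertices into $\lfloor p/2\rfloor$ pairs $(y,x)\in\mathbb R\times\mathbb R^m$, embedded in the given Hilbert spaces. Under the null law, all components are independent, with $y\sim N(0,1)$ and $x\sim N(0,I/m)$.

Let $\theta^{1/\beta}\le t\le1/m$. Under the alternative, choose one pair and a unit vector $v$, both uniformly at random, and set
$$\operatorname{Var}(x)=\frac{I-\alpha vv^\top}{m},\qquad\alpha=1-mt,\qquad\operatorname{Cov}(x,y)=\theta\sqrt t\,v.$$
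The direction $v$ has variance $t$ and correlation $\theta$ with $y$. Thus $\|\Phi_{ij}\|_2=\theta t^{-\beta}\le1$, and the single edge has strength $\theta/(1-\theta^2)$. Assumptions 1–3 hold.

We use the Gaussian identity
$$\int f_1f_2/f_0=\det(I-A_1A_2)^{-1/2},$$
where $f_0,f_1,f_2$ have covariances $I$, $I+A_1$, $I+A_2$, all strictly between $0$ and $2I$. Put $\epsilon^2=mt\theta^2$, and let $\rho=\langle v,v'\rangle$ for independent uniform unit vectors. A $2\times2$ determinant calculation shows that the $\chi^2$ divergence of the alternative mixture from the null is at most $\Xi/\lfloor p/2\rfloor$, where
$$\Xi=\mathbb E\big[(1-\epsilon^2\rho)^2-\alpha^2\rho^2\big]^{-n/2}.$$
If $\Xi\lesssim\sqrt p$ and $p$ is large, the total variation distance is below $1/2$. Every estimator then has worst-case error above $1/4$. We will use $\mathbb Ee^{a\rho}\le e^{a^2/(2m)}$.

*The terms $N_1$ and $N_2$.* Take $m=\lfloor\theta^{-1/\beta}\rfloor$ and $t=1/m$. Then $\alpha=0$, so all the laws have the same marginals, and
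$$\Xi\le\mathbb Ee^{2n\theta^2|\rho|}\le\min\big(e^{2n\theta^2},\,2e^{2n^2\theta^4/m}\big).$$
This is $\lesssim\sqrt p$ when $n\le c\max(N_1,N_2)$ with $c$ small. The bound applies to $n^\circ$, and hence to $n^*$.

*The term $N_3$.* Take $t=\theta^{1/\beta}$ and suppose $n\le cN_3$, that is, $n^3t^2\theta^4\le c^3\ell$. If $3nt>1$, then $n\le\sqrt{3c^3}\,N_2$, and the previous case applies. Otherwise take $m=3n$. Since $\alpha\le1-\epsilon^2$,
$$(1-\epsilon^2\rho)^2-\alpha^2\rho^2\ge(1-\epsilon^2\rho)^2(1-\rho^2).$$
The density of $\rho$ is $c_m(1-\rho^2)^{(m-3)/2}$, with $c_m\asymp\sqrt m$. Up to a bounded factor, multiplying by $(1-\rho^2)^{-n/2}$ changes the dimension from $3n$ to $2n$. Hence, for small $c$,
$$\Xi\lesssim e^{n\epsilon^4}=e^{9n^3t^2\theta^4}\le\sqrt p.\qquad∎$$

### 8.6 Proof of Theorem 2: The Fourth Term

Since $N_4\le N_3$ for $\beta\ge1/12$, assume $\beta<1/12$. The models will be specified by precision matrices, so we first give a criterion for membership in the class.

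**Lemma 5.** There is $c_\beta>0$ with the following property. Let $\Omega$ be a positive definite block matrix with block diagonal $\Delta$. Suppose that $\operatorname{tr}\Delta_j^{-1}\le1/2$ for all $j$, and that
$$\Psi=\Delta^{\beta-1/2}(\Omega-\Delta)\Delta^{\beta-1/2}$$
satisfies $\|\Psi\|_2\le c_\beta$. Then $N(0,\Omega^{-1})$ satisfies Assumptions 1 and 2 with $L=2$. Moreover, $\|H_{ij}\|_2\ge\|\Delta_i^{-1/2}\Omega_{ij}\Delta_j^{-1/2}\|_2$ for $i\ne j$.

*Proof.* Take $c_\beta\le1/4$, and put $A=\Delta^{-1}\le I$ and $\eta=\beta+1/2$. Inverting $\Omega=A^{-1/2}(I+A^\beta\Psi A^\beta)A^{-1/2}$ gives
$$\Omega^{-1}=A+A^\eta\Psi'A^\eta,\qquad\|\Psi'\|_2\le2c_\beta,\qquad\tfrac34A\le\Omega^{-1}\le\tfrac32A.$$
Assumption 1 follows. The last claim follows from $H_{ij}=C_i^{1/2}\Omega_{ij}C_j^{1/2}$ and $C_j\ge A_j$.

We have $\Phi_{ij}=C_i^{-\eta}A_i^\eta\,\Psi'_{ij}\,A_j^\eta C_j^{-\eta}$. It therefore suffices to bound $C_j^{-\eta}A_j^\eta$ in terms of $\beta$ alone, and then decrease $c_\beta$. Put
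$$T_s=\big(I+\Psi'_{jj}A_j^{2\eta}(A_j+s)^{-1}\big)^{-1}.$$
Then $(C_j+s)^{-1}A_j^\eta=(A_j+s)^{-1}A_j^\eta T_s$, with $\|T_s\|\le2$ and $\|T_s-T_0\|\le2\min(s^{2\beta},1)$. The integral formula for fractional powers yields
$$C_j^{-\eta}A_j^\eta=T_0+\frac{\sin\pi\eta}{\pi}\int_0^\infty s^{-\eta}(A_j+s)^{-1}A_j^\eta(T_s-T_0)\,ds.$$
The integrand has norm at most $2s^{2\beta-1}$ on $(0,1)$ and $2s^{-1-\eta}$ on $(1,\infty)$. ∎

We now construct a path and a triangle on three vertices, labelled $0,1,2$, that cannot be distinguished. The other vertices are independent, with fixed laws. All limits are as $\theta\to0$.

**Step 1. Parameters.** Let $r=\lceil\beta^{-1}\log(1/\theta)\rceil$. Write $\preceq$ for inequality up to a constant times an absolute power of $r$. For exponents $c_1,c_2$, set
$$\delta=r^{-c_1},\quad m=\lfloor r^{-c_2}N_4\rfloor,\quad\sigma=\delta m^{-\beta},\quad a_0=m(r\theta/\delta)^{1/\beta},\quad h=r\theta\sqrt{a_0}.$$
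The exponent of $1/\theta$ in $N_4$ lies strictly between $1/(3\beta)$ and $1/\beta$. Hence $a_0$, $\sigma$ and $\sigma^3/\theta$ tend to zero at least as fast as a positive power of $\theta$.

We fix $c_1$ in Step 4. Given $c_1$, choose $c_2$ so large that
$$h^2/\sigma^6=m^{1+6\beta}(r\theta)^{2+1/\beta}\delta^{-6-1/\beta}\le r^{-5}.\tag{8.11}$$
We shall prove that $n\le mr^{-5}$ observations are insufficient.

**Step 2. Two vectors with equal moments.** Let $b_1,\dots,b_r$ be the Chebyshev nodes of $[0,1/2]$, and let $\pi_1,\dots,\pi_r$ be their Lagrange polynomials. Then $b_k\gtrsim r^{-2}$. Also $|\pi_k|\le2$ on the interval, by discrete orthogonality of the Chebyshev polynomials.

Put $B=\operatorname{diag}(b_k)$, $u=(1,\dots,1)$ and $v=(\pi_k(0))_k$. Interpolation gives
$$\langle v,u\rangle=1,\qquad\langle v,B^ju\rangle=0\quad(1\le j<r).\tag{8.12}$$
Define
$$A(a,b)=\begin{pmatrix}a&\sigma^2b\,v^\top\\ \sigma^2b\,v&B\end{pmatrix},\qquad A=(a_0)\oplus\bigoplus_{k,l=1}^rA(b_k,b_l).$$
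For small $\theta$, we have $0<A\le\frac23I$ and $A(b_k,b_l)\gtrsim r^{-2}I$. Call the first coordinate of $A$ *rough*. Let $P_1$ project onto the rough coordinate and the first coordinate of every other summand, and let $P_2=I-P_1$.

The vector $c$ has rough coordinate $0$ and $(k,l)$ component
$$(\sigma^3b_l,\ \sigma Bu)=A(b_k,b_l)\,(0,\sigma u).$$
In particular, $P_1A^{-1}c=0$. The vector $c'$ has rough coordinate $h$ and $(k,l)$ component
$$\Big(\sqrt{\sigma^6b_l^2-h^2\pi_k(a_0)\pi_l(0)},\ \sigma Bu\Big).$$
The square root is real and at most $\sigma^3$, by (8.11).

We claim that for $1\le j\le r$ and $i_1,\dots,i_j\in\{1,2\}$,
$$\langle c,P_{i_1}AP_{i_2}\cdots AP_{i_j}c\rangle=\langle c',P_{i_1}AP_{i_2}\cdots AP_{i_j}c'\rangle.\tag{8.13}$$
On each summand, (8.12) shows that this product and its transpose map $(0,Bu)$ either to zero or to $(0,B^ju)$. So the two parts of each component contribute no cross terms. The second parts are the same for $c$ and $c'$.

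The square of the first part is multiplied by $q(b_k,b_l)$, where $q$ is a polynomial of degree less than $r$ in each variable. The square of the rough coordinate is multiplied by $q(a_0,0)$. The difference of the two sides of (8.13) is therefore
$$h^2\Big[q(a_0,0)-\sum_{k,l}\pi_k(a_0)\pi_l(0)\,q(b_k,b_l)\Big]=0.$$

**Step 3. Models and priors.** For linear maps $V_i:\operatorname{ran}P_i\to\mathbb R^m$, $i=1,2$, let $\Omega_c(V)$ be the matrix of the quadratic form
$$2y^2+\|x_1\|^2+\|x_2\|^2+\langle z+yc,A^{-1}(z+yc)\rangle-\|z\|^2,\qquad z=V_1^\top x_1+V_2^\top x_2.\tag{8.14}$$
Here $y\in\mathbb R$ and $x_1,x_2\in\mathbb R^m$ belong to vertices $0,1,2$. Define $\Omega_{c'}(V)$ likewise. Both matrices are at least $I$, because $A^{-1}\ge\frac32I$, both $c$ and $c'$ tend to zero, and
$$\|z\|^2\le\tfrac32\|z+yc\|^2+3y^2\|c\|^2.$$

Let $\varphi$ be the density under which the entries of $V$ are independent $N(0,1/m)$. For each of the two families, give $V$ the prior density proportional to
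$$\varphi(V)\det\Omega(V)^{-n/2}.$$

Call $V$ *good* if $\frac12I\le V_i^\top V_i\le2I$ for $i=1,2$. There are $O(r^3)$ columns, so by (2.1) the remaining $V$ have $\varphi$-probability at most $2e^{-c_3m}$ for some $c_3>0$.

We always have $\det\Omega\ge1$. For good $V$, the matrix $\Omega-I$ has rank $O(r^3)$ and norm $\lesssim1/a_0\le e^r$, so $\log\det\Omega\lesssim r^4$. Each prior therefore gives the complement of the good set mass at most $4\exp(-c_3m+O(nr^4))$, which tends to zero.

**Step 4. Membership in the class.** Fix a good $V$. In both families,
$$\|\Omega_{12}\|_2\preceq\sigma^2,\qquad\|\Omega_{20}\|\preceq\sigma,\qquad\Omega_{00}\le3.$$
In the first family, $\Omega_{10}=0$. In the second,
$$\Omega_{10}=(h/a_0)v_0+e,\qquad\|e\|\preceq\sigma^3,$$
where $v_0$ is the rough column of $V_1$. Moreover,
$$I+(a_0^{-1}-1)v_0v_0^\top\le\Omega_{11}\lesssim a_0^{-1}I.$$
By Löwner–Heinz, $\|\Omega_{11}^{\beta-1/2}v_0\|\lesssim a_0^{1/2-\beta}$. Also $\|\Omega_{11}^{-1/2}v_0\|\gtrsim\sqrt{a_0}$.

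Take the observed components to be $y/2$, $x_1/(2\sqrt m)$ and $x_2/(2\sqrt m)$. In the notation of Lemma 5, they have $\operatorname{tr}\Delta_j^{-1}\le1/4$ and
$$\|\Psi\|_2\preceq m^{2\beta}\sigma^2+m^\beta\sigma+m^\beta\big(\sigma^3+r\theta a_0^{-\beta}\big)\le4\delta.$$
Fix $c_1$ so that $\|\Psi\|_2\le c_\beta/2$. In the second family, the normalized entry in Lemma 5 for the pair $\{0,1\}$ has norm $\gtrsim r\theta$, because $\|e\|=o(\theta)$.

Finally, append one scalar to each of the three vertices. These scalars are independent of everything above. Their precision matrix has diagonal 4, entries $c_\beta/4$ on $\{0,2\}$ and $\{1,2\}$, and entry zero on $\{0,1\}$.

By Lemma 5, both families now satisfy Assumptions 1–3 for small $\theta$. The first has the path $0-2-1$ as its graph, and the second has the triangle. The appended scalars have the same law in both, so they can be ignored from now on.

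**Step 5. The mixtures are indistinguishable.** Now let $y\in\mathbb R^n$ and $x_i\in\mathbb R^{n\times m}$ denote the data. Put $W_i=x_ix_i^\top/m$ and, with Kronecker products,
$$\mathcal G=P_1\otimes W_1+P_2\otimes W_2,\qquad\mathcal E=\mathcal G^{-1}-I,\qquad\mathcal A=A\otimes I_n.$$

The prior cancels the determinant in the likelihood. For fixed data and $V\sim\varphi$, the $n$ vectors $z$ in (8.14) form a Gaussian vector with covariance $\mathcal G$. Integrating over it shows that the first mixture density is a constant times
$$F(y,x_1,x_2)\exp\Big\{\tfrac12\big\langle\mathcal A^{-1}(c\otimes y),\big[(\mathcal A^{-1}+\mathcal E)^{-1}-\mathcal A\big]\mathcal A^{-1}(c\otimes y)\big\rangle\Big\},$$
where
$$F=e^{-\|y\|^2-(\|x_1\|_2^2+\|x_2\|_2^2)/2}\det\big(I+\mathcal G(\mathcal A^{-1}-I)\big)^{-1/2}.$$
The second mixture has the same form, with $c'$ in place of $c$ and the same $F$.

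When $\|\mathcal E\|\le1/4$, the expression in braces equals
$$\tfrac12\sum_{j\ge1}(-1)^j\big\langle c\otimes y,\ \mathcal E(\mathcal A\mathcal E)^{j-1}(c\otimes y)\big\rangle.$$
Since $\mathcal E=\sum_iP_i\otimes(W_i^{-1}-I)$, the first $r$ terms agree for $c$ and $c'$, by (8.13). On the event
$$\mathcal B=\{\|\mathcal E\|\le1/4,\ \|y\|^2\le rn\},$$
the remaining terms sum to $O(rn4^{-r})$. This tends to zero because $n\le\theta^{-1/\beta}\le e^r$.

The event $\mathcal B$ has probability tending to one under both mixtures. Indeed, given $V$, each observation has covariance at most $I$, so Markov's inequality controls $\|y\|^2$. The rows of $x_i$ are standard Gaussian on the orthogonal complement of $\operatorname{ran}V_i$. Hence $W_i$ is $1/m$ times a standard Wishart matrix with $m-O(r^3)$ degrees of freedom, plus a positive semidefinite matrix of expected trace $O(nr^3/m)$. By (2.1), $\|W_i-I\|\to0$ in probability.

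Thus, uniformly on $\mathcal B$, the ratio of the mixture densities is a constant times $1+o(1)$. Integrating over $\mathcal B$ shows that this constant tends to one. The total variation distance therefore tends to zero.

Both priors concentrate on the class, and they give different graphs. Every estimator consequently has worst-case error at least $1/2-o(1)$. This proves $n^*\gtrsim N_4r^{-c_2-5}$. ∎

### 8.7 Proof of Theorem 3

Here constants depend only on $\beta$ and $L$. Fix $(i,j)$, and let $k,l$ range over the other vertices.

The block of $R^{-1}$ on $\{i,j\}$ has spectrum in $[1/2,L]$. Gaussian regression and Assumption 3\* give, for $a\in\{i,j\}$,
$$Z_a=\xi_a+\sum_k\Theta_{ak}C_k^\beta Z_k,\qquad\sum_k\|\Theta_{ak}\|_2\lesssim1,$$
where $(\xi_i,\xi_j)$ is independent of the $Z_k$. The operator $\Gamma=\operatorname{Cov}(\xi_i,\xi_j)$ has the form (8.5), with $Q_i=Q_j=I$ and $E=0$. It vanishes on non-edges. On edges, Lemma 4 and (8.7)–(8.8) give
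$$w_\tau(\Gamma)\gg\nu,\tag{8.15}$$
exactly as in (8.9)–(8.10). Note that (8.8) applies because $N_4\le N_3$.

By (8.1) and Löwner–Heinz,
$$V_k=O_k(C_k+s)^{\beta-1/2}C_k^{1/2}Z_k,\qquad\|O_k\|+\|O_k^{-1}\|\lesssim1.$$
Hence we can write
$$C_k^\beta Z_k=F_kV_k+T_k,\qquad T_k=C_k^\beta1(C_k\le s)Z_k,\qquad\|F_k\|\lesssim1.$$
Put $U=\hat A^{-1/2}X_j$. The covariances of $V_k$ and $U$ have bounded norms. Their traces are $\lesssim s^{-(1-2\beta)_+}$ and $\lesssim\tau^{-1/2}$, respectively. Furthermore,
$$\|\operatorname{Cov}(T_k,V_l)\|+\|\operatorname{Cov}(T_k,U)\|\lesssim s^{2\beta}.\tag{8.16}$$
For distinct vertices this follows from Assumption 2, and for $l=k$ from the spectral theorem.

By (2.1), with probability at least $1-p^{-3}$, all empirical covariances among these variables on batch 4 have operator norm error $\lesssim\varepsilon$, where
$$\varepsilon^2=\big(s^{-(1-2\beta)_+}+\tau^{-1/2}+\ell\big)/n\lesssim s^{4\beta}+\nu.$$
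The objective (5.2) is then within $O(\varepsilon)$ of its population version, uniformly over the feasible set.

For large $\kappa_4$, the choice $M_k=(\hat C_j+\lambda)^{-1/2}C_j^{1/2}\Theta_{jk}F_k$ is feasible. Its residual is $C_j^{1/2}(\xi_j+\sum_k\Theta_{jk}T_k)$, so its population objective is $\lesssim s^{2\beta}$ by (8.16). The minimizer therefore has population objective $\lesssim s^{2\beta}+\varepsilon$. Using (8.16) again,
$$\max_k\big\|\operatorname{Cov}(C_k^\beta Z_k,\hat A^{-1/2}Y)\big\|\lesssim s^{2\beta}+\varepsilon\lesssim\sqrt\nu.$$
The last inequality is where $\beta\ge1/6$ is used:
$$s^{4\beta}\asymp n^{-4\beta/(2\beta+1)}\le\min\big(n^{-1/2},\,n^{-4\beta/(4\beta+1)}\big)\lesssim\nu.$$

Conditionally on batches 1 and 4, we obtain
$$\operatorname{Cov}(X_i,Y)=C_i^{1/2}\Gamma C_j^{1/2}+C_i^{1/2}B\hat A^{1/2},\qquad\|B\|_2\lesssim\sqrt\nu.$$
The weight defining $\hat w_{ij}$ is comparable to both $(C_i\otimes\hat A+\tau)^{-1}$ and $(C_i\otimes(C_j+\sqrt\tau)+\tau)^{-1}$. By the first comparison, the second term above has squared weighted norm $\lesssim\nu$.

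By the second comparison, a squared entry of $\Gamma$ at eigenvalues $(\mu,\mu')$ receives weight comparable to
$$\frac{\mu\mu'}{\mu\mu'+\mu\sqrt\tau+\tau}.$$
If $\mu\le\mu'$, then $\mu\sqrt\tau\le\mu\mu'+\tau$. The other entries are covered by the reversed pair $(j,i)$. So the population statistics satisfy
$$w_{ij}+w_{ji}+\nu\asymp w_\tau(\Gamma)+\nu.$$

Finally, the constraint on the $M_k$ gives $\operatorname{Var}(Y)\lesssim C_j+\lambda$ and $\operatorname{tr}\operatorname{Var}(Y)\lesssim1$. Lemma 2 therefore applies, and (8.4) holds for all ordered pairs. A large $\kappa_2$ excludes every non-edge. By (8.15), a large $\kappa_3$ then ensures that every edge is selected. ∎
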